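# Rate versus Error without a Channel Model: The Optimal Deterministic Competitive Ratio for Age of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a status update link on which the transmitter chooses the length, and hence the rate, of each packet and receives only an immediate ACK or NACK. Every integer length is available. The channel is unknown and may vary arbitrarily in time, subject to one condition: a long packet is at least as reliable as repeating the update in shorter packets over the same interval. We show that the rule *transmit for about 0.4024 times the current age* keeps the average age within a factor $R_1\approx12.857$ of that of a transmitter that knows the whole channel in advance. No deterministic policy achieves a smaller factor. For hybrid ARQ with $K$ rounds, we characterize the optimal deterministic factor exactly and show that it is $3+(36\pi^2+o(1))/K^2$.

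For each $R>R_1$, we then give one randomized policy that guarantees the factor $R$ for every value of its random seed. On every stationary channel, it is also within a factor $R/(R-R_1)$ of every single-round ACK/NACK policy with bounded mean-square age. For single-round policies with such a guarantee, this last factor cannot be reduced below $R/(R-2)$.

**Keywords:** Age of Information, Rate Adaptation, Competitive Analysis, Hybrid ARQ

## 1 Introduction

The *age of information* at a monitor is the time since the generation of the freshest update it has received [2]. On a wireless link, the transmission rate affects the age in two opposite ways. A fast packet is fresher on arrival, but it is more likely to be lost.

Yao, Bedewy and Shroff [1] resolved this tradeoff for two rates with known error probabilities and independent errors. When the slow rate has the smaller mean delay, their optimal policy transmits fast below an age threshold and slowly above it. Rate and blocklength control for other known statistical models is studied in [3, 4], and schedules without feedback in [5]. In [6], the rate is adapted from ACK/NACK feedback alone, but the channel is fixed and memoryless, and all rates take the same time. Competitive ratios for the age are obtained in [7, 8] for scheduling several users over adversarial ON/OFF channels, with no choice of rate. In practice, however, the rate must be chosen when the error probabilities are unknown and changing. Two examples follow.

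*Fading and blockage:* The capacity of a high-frequency link can change by orders of magnitude within a few packets. Errors are then strongly correlated, and no single rate remains appropriate.

*Interference:* In shared spectrum, the channel depends on other transmitters, or on a jammer. It need not follow any stationary law.

This raises three questions: *Can ACKs and NACKs alone keep the age within a constant factor of the best possible on every channel? Which policy gives the best factor? What does this protection cost on a well-behaved channel?* To our knowledge, no such channel-independent guarantee was known for rate selection. We assume immediate error-free feedback, arbitrary integer lengths, and the reliability condition (1) below. Our contributions are as follows.

- We find a policy with the optimal deterministic competitive ratio (Theorem 1). It makes the packet length proportional to the age, so the principle "fast when fresh, slow when stale" of [1] survives without a channel model. After rescaling the age by the same ratio, the guarantee holds for all convex nondecreasing penalties at once.
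- We determine the optimal deterministic ratio for every number of hybrid ARQ rounds (Theorem 2). The lower bounds hold even if the transmitter is told the entire past channel. In the worst case, one feedback bit per round is therefore as useful as complete delayed channel information.
- We give one policy that is $R$-competitive and, on every stationary channel, within $1+O(1/R)$ of every single-round ACK/NACK policy with bounded mean-square age. The order $1/R$ is necessary for single-round policies that are $R$-competitive for every seed (Theorem 3).

Several ingredients are borrowed. Lowering the rate after failures goes back to automatic rate fallback [10], geometric growth of attempt lengths to contract scheduling [11], and the potential method to [12]. Competitive probing with binary feedback was studied for throughput in [9], where the guarantees depend on how much the bandwidth can vary. Theorem 3 is a consistency–robustness tradeoff in the sense of [13], and its budget resembles that of conservative bandits [14].

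Section 2 describes the model, and Section 3 reduces the problem to one about feedback sequences. Section 4 gives the main results. Section 5 discusses rate tables and fixed rates, and Section 6 gives numerical values.

## 2 System Model

Slot $n\ge0$ is the interval $[n,n+1)$. A *decision time* is an integer time at which no packet is in progress. At such a time $s$, the transmitter either idles for one slot or generates an update and sends it in a packet of integer length $d\ge1$. The packet fails with probability $p(s,s+d)$, and the outcome is reported at time $s+d$.

A *channel* is any function $p(s,t)\in[0,1]$ on integers $0\le s\le t$ such that $p(s,s)=1$ and
$$p(s,u)\le p(s,t)\,p(t,u)\qquad(s\le t\le u).\tag{1}$$
Condition (1) says that a packet on $[s,u)$ does at least as well as sending the update once on $[s,t)$ and again on $[t,u)$. It excludes error floors that do not decay with the length. It includes the following cases.

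*Capacity channels:* Fix arbitrary numbers $c_n\ge0$, and let a packet on $[s,t)$ succeed exactly when $c_s+\dots+c_{t-1}\ge1$. This is the information accumulation model [15] with an arbitrary fading sequence.

*The channel of [1]:* Take integer delays $d_1>d_2$ with $d_1/(1-p_1)\le d_2/(1-p_2)$, the case in which both rates can be useful. Let $p(s,s+d)=\min\{p_1^ip_2^j: id_1+jd_2\le d\}$, over integers $i,j\ge0$. Bernoulli's inequality gives $p_1\le p_2^{d_1/d_2}$, so the lengths $d_1,d_2$ keep their error probabilities $p_1,p_2$.

*Random channels:* The function $p$ may itself be random, in which case expectations include it. The channel is *stationary* if the law of $p$ is invariant under time shifts.

With *$K$-round hybrid ARQ*, a packet is sent in at most $K$ consecutive rounds. The length of each round is fixed when the round starts, and feedback follows each round. The packet ends at its first ACK or is abandoned after a NACK. Formally, given $p$, let $N_0,N_1,\dots$ be independent with $\mathbb P(N_s>t)=p(s,t)$. For a packet generated at $s$, a round ending at $t$ is acknowledged exactly when $N_s\le t$. The basic model is $K=1$, which we call *single-round*.

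Let $U(t)$ be the generation time of the freshest delivered update, with $U(0)=-1$. The age is $\Delta(t)=t-U(t)\ge1$. If a packet starts at age $a$ and lasts $d$ slots, the area under the age curve during the packet is
$$C(a,d)=ad+d^2/2 .$$
The age afterwards is $d$ if the packet is delivered and $a+d$ otherwise.

## 3 Optimization Problem

A *blind* policy uses only past feedback and possibly a random seed. A *clairvoyant* policy also knows the whole function $p$ and may use any number of rounds. On a capacity channel, it knows every outcome in advance. For a policy $\sigma$ and an integer horizon $T$, let
$$J_\sigma(T)=\mathbb E\int_0^T\Delta_\sigma(t)\,dt,\qquad \bar\Delta(\sigma)=\limsup_{T\to\infty}\frac{J_\sigma(T)}T .$$

A deterministic blind policy $\sigma$ is *$R$-competitive* if $J_\sigma(T)\le R\,J_{\sigma'}(T)$ for every channel, every clairvoyant $\sigma'$ and every $T$. We call a randomized policy $R$-competitive if this holds for every value of its seed. Our goal is to minimize $R$.

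### 3.1 Mapping to Feedback Sequences

Define the *failure clock* $Z_\sigma(t)$ as follows. If time $t$ lies in a round that ends in a NACK, then $Z_\sigma(t)$ is the time since the current packet was generated. Otherwise, and for $t<0$, it is zero. The next two lemmas show that this clock captures what the feedback reveals about the clairvoyant age, up to a few slots.

**Lemma 1.** *For every channel, all policies $\sigma,\sigma'$ and all $t\ge0$, the variable $1+Z_\sigma(t)$ is stochastically no larger than $\Delta_{\sigma'}(t)$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Answer the rounds of a deterministic policy with ACKs and NACKs in any way. Some capacity channel produces exactly these answers, with $c_n$ determined by the run through the round or idle slot containing slot $n$. On this channel, a single-round clairvoyant policy $\sigma'$ has $\Delta_{\sigma'}(t)\le Z(t-1)+4$ for all $t\ge0$. In particular, $J_{\sigma'}(T)\le\int_0^T(Z+4)\,dt$.*

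*Proof.* See Appendix B. ∎

### 3.2 The Per-Packet Conditions

It remains to compare $\int\Delta$ with $\int Z$. We use the potential $\kappa a^2$ and let the rounds of a packet end after times $l_1a,\dots,l_Ka$. Call $(R,\kappa,l)$ *$K$-feasible* if $\kappa\ge0$, $0=l_0\le l_1\le\dots\le l_K$, $l_K>0$, and
$$l_j+(\kappa+\tfrac12)l_j^2\le\kappa+\tfrac R2\,l_{j-1}^2\qquad(1\le j\le K),\tag{2}$$
$$(1+2\kappa)(1+2/l_K)\le R.\tag{3}$$
Condition (2) accounts for an ACK in round $j$, and (3) for abandonment.

Let $R_K$ be the least feasible $R$. Repeating the last entry of $l$ preserves feasibility, so $R_K$ is nonincreasing in $K$. The minimum is attained: for bounded $R$, the conditions bound $\kappa$ and $l$ and keep $l_K$ away from zero.

For $K=1$, condition (2) says that $l_1<1$ and $1+2\kappa\ge(1+2l_1)/(1-l_1^2)$. Hence
$$R_1=\min_{0<x<1}\frac{(1+2x)(2+x)}{x(1-x^2)}=12.8568\ldots$$
The minimizer $\lambda=0.4024\ldots$ is the positive root of $x^4+5x^3+4x^2=1$, and the corresponding $\kappa$ is $0.5768\ldots$.

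## 4 Structure of the Optimal Policy and Algorithm Design

### 4.1 Age-Proportional Structure

#### 4.1.1 Main results

The *proportional rule* $\sigma^*$ never idles. At age $a$, it sends a single-round packet of length
$$d=\max\{1,\lfloor\lambda a\rfloor\}.\tag{4}$$

**Theorem 1.** *(i) The proportional rule is $R_1$-competitive. More generally, for every channel satisfying (1), every clairvoyant $\sigma'$, every $T$, and every convex nondecreasing $f:[0,\infty)\to\mathbb R$,*
$$\mathbb E\int_0^Tf\big(\Delta_{\sigma^*}(t)/R_1\big)\,dt\le\mathbb E\int_0^Tf\big(\Delta_{\sigma'}(t)\big)\,dt .$$

*(ii) Let $R<R_1$, and let $\sigma$ be a deterministic single-round policy that knows its past feedback and all past capacities. There are a capacity channel and a single-round clairvoyant policy $\sigma'$ with bounded age such that $\bar\Delta(\sigma)\ge R\,\bar\Delta(\sigma')$.*

The rule needs no channel estimate. At large ages, the length grows by a factor of about 1.4 after a failure and shrinks by a factor of about 2.5 after a success. A failed packet of length $d$ certifies an area of $d^2/2$ that no policy could avoid, in the sense of Lemma 1. The successes that follow have geometrically decreasing costs, so the failures can pay for them.

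**Theorem 2.** *Let $K\ge1$, and let $(R_K,\kappa,l)$ be $K$-feasible.*

*(i) Consider the non-idling policy whose rounds, for a packet started at age $a$, end after $\lfloor l_1a\rfloor,\dots,\lfloor l_Ka\rfloor$ slots. Empty rounds are skipped, and a one-slot packet is sent if all rounds are empty. This policy is $R_K$-competitive.*

*(ii) Theorem 1(ii) holds for deterministic $K$-round policies and every $R<R_K$.*

*(iii) $R_K>3$ for all $K$, and $R_K=3+(36\pi^2+o(1))/K^2$ as $K\to\infty$.*

#### 4.1.2 Proof of Theorems 1 and 2

The upper bounds follow from two sample-path estimates.

**Lemma 3.** *Suppose a packet of the policy in Theorem 2(i) starts at time $s$ and age $a$, lasts $d$ slots, and leaves age $a'$. Then, for integers $1\le x\le d$,*
$$C(a,d)+\kappa(a'^2-a^2)\le R_K\int_s^{s+d}(1+Z)\,dt,\qquad C(a,x)+\kappa(1-a^2)\le R_K\int_s^{s+x}(1+Z)\,dt .$$

*Proof.* See Appendix C. ∎

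**Lemma 4.** *Let $f(x)=(x-\theta)^+$ with $\theta\ge1$. Every run of $\sigma^*$ satisfies $\int_0^Tf(\Delta/R_1)\,dt\le\int_0^Tf(1+Z)\,dt$.*

*Proof.* See Appendix D. ∎

Apply the second inequality of Lemma 3 to the packet containing slot $T-1$, and the first to all earlier packets. Since $\Delta(0)=1$, summing gives $\int_0^T\Delta\le R_K\int_0^T(1+Z)$. Lemma 1 now gives Theorem 2(i).

For Theorem 1(i), put $g=(f-f(1))^+$. Then $f\le f(1)+g$, with equality on $[1,\infty)$. Moreover, $g$ is a nonnegative mixture of the functions $(x-\theta)^+$ with $\theta\ge1$. The claim follows from Lemmas 4 and 1, because $\Delta_{\sigma'}\ge1$.

For the lower bound, we need a *bounded* potential that works against every choice of lengths.

**Lemma 5.** *Let $1\le R<R_K$. There are a bounded function $\Psi\ge0$ and a constant $M$ with the following property. Let $a\ge1$ and $1\le k\le K$, and let $0=d_0<d_1<\dots<d_k$ be integers. If*
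$$C(a,d_j)+\Psi(d_j)-\Psi(a)<R\,(d_{j-1}^2/2+4d_j)\tag{5}$$
*for all $1\le j\le k$, then $d_k\le M$ and*
$$C(a,d_k)+\Psi(a+d_k)-\Psi(a)\ge R\,(d_k^2/2+4d_k).\tag{6}$$
*In addition, $C(a,1)+\Psi(a+1)-\Psi(a)\ge4R$ for all $a\ge1$.*

*Proof.* See Appendix E. ∎

We may assume $R\ge1$. Suppose a packet of $\sigma$ starts at age $a$, and its $j$th round is to end $d_j$ slots after its generation. Answer NACK if (5) holds for this $j$, and ACK otherwise. Lemma 2 realizes these answers causally, so the construction is valid even if $\sigma$ reads past capacities.

By Lemma 5, on every packet and idle slot, the area plus the change in $\Psi$ is at least $R\int(Z+4)$. Thus, at every decision time $T$,
$$J_\sigma(T)+\sup\Psi\ge R\int_0^T(Z+4)\,dt\ge R\,J_{\sigma'}(T).$$
Also $Z\le M$, so $\Delta_{\sigma'}\le M+4$. During the first $x$ slots of a packet, $J_\sigma-RJ_{\sigma'}$ changes by at least $x^2/2-R(M+4)x$, which is bounded below. Hence $J_\sigma(T)\ge RJ_{\sigma'}(T)-O(1)$ for all $T$. This proves Theorems 1(ii) and 2(ii). Theorem 2(iii) is proved in Appendix F. ∎

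### 4.2 Algorithm Design

The proportional rule is designed for the worst case and loses many packets on a steady channel. We now combine it with learning.

**Theorem 3.** *(i) For every $R>R_1$, there is an $R$-competitive randomized blind single-round policy $\sigma_R$ with the following property. On every stationary channel,*
$$\bar\Delta(\sigma_R)\le\frac R{R-R_1}\,\bar\Delta(\sigma')$$
*for every blind single-round $\sigma'$ such that $\mathbb E\int_0^T\Delta_{\sigma'}^2\,dt=O(T)$.*

*(ii) Let $D$ be a positive integer and $c_n\equiv1/D$, so that the fixed length $D$ has average age $3D/2$. On this channel, every $R$-competitive blind single-round policy $\sigma$ has*
$$\bar\Delta(\sigma)\ge\frac R{R-2}\Big(\frac{3D}2-8\Big).$$

*Proof.* See Appendix G. ∎

In part (i), $\sigma'$ may be designed with full knowledge of the channel law, whereas $\sigma_R$ depends only on $R$. The threshold policies of [1] qualify, since their ages have geometric tails. Part (ii) reflects the fact that a competitive policy must lose packets even on a constant channel. Without failures, it has no evidence that a higher rate would not work.

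We now define $\sigma_R$. With $\kappa=0.5768\ldots$ as in Section 3.2, its *budget* is
$$B(t)=R\int_0^t(1+Z)-\int_0^t\Delta-\kappa\big(\Delta(t)^2-1\big).$$
The budget is known at every decision time.

Let $\Sigma_L$ be the finite set of deterministic blind single-round rules for a block of $L$ slots. Such a rule keeps its packets inside the block and uses only feedback from the block. For a run of the rule, let $\tilde\Delta$ be the age that would result if the block began at age 1, and let $X=\sup\tilde\Delta$. The *loss* of the run is
$$\ell=\int\tilde\Delta\,dt+L^{1/4}X^2,$$
which is at most $L^3$ for $L\ge8$.

Set $T_3=0$. For $j\ge4$, choose a power of two $T_j\ge\max\{T_{j-1}^4,(2^j|\Sigma_{2^j}|)^{10}\}$. *Era* $j$ is $[T_j,T_{j+1})$, cut into blocks of length $L=2^j$. In each era, a new copy of the bandit algorithm Exp3 [16] draws one rule from $\Sigma_L$ per block. Its losses are $\ell/L^3$, except that all rules have loss zero in a block that is not played.

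**Algorithm 1 (the policy $\sigma_R$).** Start in safe mode. Below, $a$, $B$ and $L$ denote the current age, budget and block length.

1. *Safe mode.* At a decision time with $a\le L$ and $B\ge L^4$, idle until a block boundary and enter learning mode. At any other decision time, send one packet by rule (4).
2. *Learning mode.* Play the block with the rule drawn by Exp3. Afterwards, return to safe mode if the block had no delivery or $B<25L^2$. Otherwise, repeat this step.

This algorithm establishes the tradeoff. We do not claim that it learns quickly.

## 5 A Discussion on Rate Tables and Fixed Rates

A practical link offers a table of lengths. Suppose the table contains 1 and consecutive entries differ by a factor of at most $\gamma$. Suppose also that the table is infinite or that its longest entry never fails. Send the longest entry not exceeding (4). This is a policy with one age threshold per rate, and it is $\gamma R_1$-competitive on such channels.

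To see this, note that inequality (8) of Appendix C survives shortening the packet. A failed packet has $\lambda a<\gamma d$, so $(1+2\kappa)C(a,d)\le\gamma R_1d^2/2$. This replaces (7), and the proof of Lemma 3 applies.

In contrast, no fixed rate has a comparable guarantee, even when chosen in hindsight. Take a capacity channel of period $D^3$, with $c_n=1/D$ on the first $D^2$ slots and $c_n=1$ on the rest. Using length $D$ in the first part and length 1 in the second gives average age $O(1)$. A fixed length $d\ge D$ gives average age at least $D$. A fixed length $d<D$ delivers nothing for $D^2-D$ consecutive slots in each period, and so has average age $\Omega(D)$.

## 6 Numerical Results

The table lists approximate solutions of (2)–(3). They were obtained by taking equality in (2) and searching over $\kappa$. The values for $K\ge2$ are not used in any proof.

| $K$ | $R_K$ | Round ends, as multiples of the age |
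|---|---|---|
| 1 | 12.86 | 0.40 |
| 2 | 8.23 | 0.38, 0.67 |
| 3 | 6.56 | 0.37, 0.59, 0.88 |
| 4 | 5.69 | 0.36, 0.55, 0.77, 1.06 |

Four rounds more than halve the ratio. The ratio is also insensitive to small changes in $\lambda$: the coefficient $2/5$ gives $90/7=12.8571\ldots$.

## 7 Conclusion

On channels satisfying (1), making the packet length proportional to the age attains the optimal deterministic competitive ratio, with or without hybrid ARQ. For single-round policies, an $R$-competitive guarantee costs a factor $1+\Theta(1/R)$ on stationary channels, in the sense of Theorem 3. Two questions remain open. The first is the optimal ratio when the guarantee is required only on average over the seed. The second is the exact coefficient of $1/R$, which lies between 2 and $R_1$.

## A Proof of Lemma 1

Condition on the channel and the seeds, and let $n=\lfloor t\rfloor$. We have $\Delta_{\sigma'}\ge1$, and the positive values of $Z_\sigma(t)$ have the form $t-s$ with $s$ an integer. It therefore suffices to show, for integers $0\le s\le n$, that
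$$\mathbb P\big(Z_\sigma(t)\ge t-s\big)\le p(s,n)\le\mathbb P\big(U_{\sigma'}(t)\le s-1\big).$$
The case $s=n$ is immediate, so let $s<n$.

For $g\le s$, let $E_g$ be the event that $\sigma$ generates a packet at $g$ that would continue beyond time $n$ if all its rounds failed. This event is independent of $N_g$. On $E_g\cap\{N_g>s\}$, that packet occupies slot $s$, so these events are disjoint. If $Z_\sigma(t)\ge t-s$, then $E_g\cap\{N_g>n\}$ occurs for some $g\le s$. By (1),
$$\mathbb P\big(Z_\sigma(t)\ge t-s\big)\le\sum_{g\le s}\mathbb P(E_g)\,p(g,n)\le p(s,n)\sum_{g\le s}\mathbb P(E_g)\,p(g,s)\le p(s,n).$$

For the second inequality, condition on $N_0,\dots,N_{s-1}$. Follow the run of $\sigma'$ in which all packets generated from time $s$ onward receive only NACKs. These packets meet $[s,n)$ in disjoint intervals $[g_i,e_i)$. The event that $N_{g_i}>e_i$ for all $i$ has probability $\prod_ip(g_i,e_i)\ge p(s,n)$, by (1). On this event, no update generated at or after $s$ is delivered by time $t$. ∎

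## B Proof of Lemma 2

Call a slot *closed* if it lies in a round answered by NACK, and *open* otherwise. The closed slots of one packet form an interval starting at its generation time, which we call a *stretch*. Set
$$c_n=\begin{cases}1&\text{if slot $n$ is open},\\ 1-2^{-n-1}&\text{if slot $n$ begins a stretch},\\ 2^{-n-2}&\text{otherwise.}\end{cases}$$
A stretch beginning at $s$ has total capacity less than $1-2^{-s-1}+2^{-s-2}<1$. Every acknowledged round contains an open slot. So this channel produces the given answers.

Every two-slot window that contains an open slot succeeds. If a stretch begins at $s\ge1$, the window $[s-1,s+1)$ also succeeds, since $c_{s-1}\ge2^{-s-1}$.

Let $\sigma'$ send a two-slot packet at every decision time at which that packet would succeed, and idle otherwise. If the window $[g,g+2)$ succeeds, then $\sigma'$ starts a packet at $g-1$ or $g$. Hence $U_{\sigma'}(t)\ge g-1$ for $t\ge g+2$.

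For $t<2$, the age is below 3. For $t\ge2$, let $n=\lfloor t\rfloor-1$. If slot $n$ is open, taking $g=n-1$ gives $\Delta_{\sigma'}(t)<4$. If slot $n$ lies in a stretch beginning at $s$, then $U_{\sigma'}(t)\ge s-2$, which also holds when $s=0$. Thus $\Delta_{\sigma'}(t)\le t-s+2=Z(t-1)+3$. ∎

## C Proof of Lemma 3

Write $R=R_K$. The total planned length $d$ satisfies $l_Ka<d+1$. By (3),
$$(1+2\kappa)\,C(a,d)\le(1+2\kappa)\,d(d+1)\Big(\frac1{l_K}+\frac12\Big)\le R\,\frac{d(d+1)}2.\tag{7}$$
If the packet is abandoned, then $a'^2-a^2=2C(a,d)$ and $\int(1+Z)=d+d^2/2$. So (7) proves the first inequality in this case.

Next, consider any planned round, running from $e$ to $d$ slots after generation. We claim that
$$C(a,d)+\kappa(d^2-a^2)\le R\,(e^2/2+e+1).\tag{8}$$
If $e=\lfloor l_{j-1}a\rfloor$ and $d=\lfloor l_ja\rfloor$, then (2) bounds the left side by $R(l_{j-1}a)^2/2\le R(e+1)^2/2$. For the exceptional one-slot packet, (7) bounds it by $R$.

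Suppose the $x$th slot of the packet lies in this round. Then $e+1\le x\le d$, and $\int_s^{s+x}(1+Z)\ge e^2/2+e+1$. So (8) gives the second inequality of the lemma. With $x=d$, it also gives the first inequality for an acknowledged packet. ∎

For later use, note that rule (4) has $d\le\lambda a$ when $a\ge3$. Condition (2) then gives
$$C(a,d)\le\kappa(a^2-d^2).\tag{9}$$

## D Proof of Lemma 4

Write $R=R_1$. The function $\phi(x)=f(x)/x=(1-\theta/x)^+$ is nondecreasing. Define the potential
$$\Phi(a)=\kappa\int_0^af(2x/R)\,dx .$$
Consider a packet of length $d$ sent at age $a$, and put $y=(a+d)/R$. Its penalty is
$$F=\int_a^{a+d}f(x/R)\,dx\le\phi(y)\,C(a,d)/R .$$

*Success.* If $a\ge3$, Jensen's inequality and (9) give
$$\Phi(a)-\Phi(d)\ge\kappa(a-d)f(y)=\kappa(a^2-d^2)\phi(y)/R\ge F .$$
If $a\le2$, then $F=\Phi(a)=\Phi(d)=0$. In both cases, $F+\Phi(d)\le\Phi(a)$. In particular, $F\le\Phi(a)$ whatever the outcome.

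*Failure.* By (7),
$$F+\Phi(a+d)-\Phi(a)\le\big(\phi(y)+2\kappa\phi(2y)\big)\frac{C(a,d)}R\le\frac{(d+1)^2}2\cdot\frac{\phi(y)+2\kappa\phi(2y)}{1+2\kappa}.$$
Let $u=\theta/(d+1)$. We have $y<(d+1)(1+1/\lambda)/R<(d+1)/3.6$ and $2\kappa/(1+2\kappa)<0.6$. The last fraction is therefore at most
$$0.4\,(1-3.6u)^++0.6\,(1-1.8u)^+\le\max\{1-2u,\ \tfrac34-u,\ 0\}\le\big((1-u)^+\big)^2 .$$
It follows that
$$F+\Phi(a+d)-\Phi(a)\le\tfrac12\big((d+1-\theta)^+\big)^2=\int_0^df(1+x)\,dx .$$

Sum these bounds over the packets completed by time $T$, and use $F\le\Phi(a)$ for an unfinished packet. Since $\Phi(1)=0$ and $\Phi\ge0$, the lemma follows. ∎

## E Proof of Lemma 5

Let $\Lambda=(2R)^{K/2}$. Choose $0<\varepsilon\le1/4$ so small that $\eta=2\varepsilon(1+\ln(1+\Lambda))$ satisfies $R<(1-\eta)R_K$. Put $A=8R/\varepsilon$. Then
$$4Rd\le\varepsilon\,C(a,d)\qquad\text{whenever }\max\{a,d\}\ge A.\tag{10}$$
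For $x\ge1$, define
$$\psi(x)=\varepsilon\max\{\ln(H/x),0\},\qquad\Psi(x)=x^2\psi(x),$$
where $H>A$ is chosen so that $\psi((1+\Lambda)A)=4R$. Thus $\Psi$ is a quadratic potential whose coefficient decreases slowly to zero, and it is bounded. Since $\Psi'(x)\ge x(2\psi(x)-\varepsilon)$ for $x\ne H$, we have
$$\Psi(a+d)-\Psi(a)\ge\big(2\psi(a+d)-\varepsilon\big)\,C(a,d),\tag{11}$$
$$\Psi(d)-\Psi(a)\ge-\varepsilon\,C(a,d)\qquad(d\ge a).\tag{12}$$

*Step 1: the lengths are bounded.* If $d_j\ge\max\{a,A\}$, then (5), (10) and (12) give $(1-2\varepsilon)C(a,d_j)<Rd_{j-1}^2/2$. Hence $d_j<\sqrt{2R}\,d_{j-1}$. It follows that
$$d_k\le\Lambda\max\{a,A\}.$$
Moreover, $a<H$. Otherwise $\Psi(a)=0$, and (10) contradicts (5) for $j=1$. So we may take $M=\Lambda H$.

*Step 2: the case $a<A$.* Here $a+d_k\le(1+\Lambda)A$, so $\psi(a+d_k)\ge4R$. By (11), the left side of (6) is at least $8R\,C(a,d_k)$. This proves (6).

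*Step 3: the case $a\ge A$.* Step 1 gives $\psi(d_j)\ge\psi(a)-\varepsilon\ln\Lambda$. Using (10) and $d_j^2\le2C(a,d_j)$ in (5), we obtain
$$(1-\eta)\,C(a,d_j)+\psi(a)(d_j^2-a^2)<R\,d_{j-1}^2/2\qquad(1\le j\le k).$$
Suppose (6) fails. Since $\psi(a+d_k)\ge\psi(a)-\varepsilon\ln(1+\Lambda)$, inequalities (10) and (11) give
$$\big(1-\eta+2\psi(a)\big)\,C(a,d_k)<R\,d_k^2/2 .$$
Divide both displays by $(1-\eta)a^2$. They become (2) and (3) with $l_j=d_j/a$, $\kappa=\psi(a)/(1-\eta)$, and ratio $R/(1-\eta)$. This ratio is less than $R_K\le R_k$, a contradiction.

*Step 4: idle slots.* By (11), the quantity $C(a,1)+\Psi(a+1)-\Psi(a)$ is at least $8R$ if $a<A$. It is at least $(1-\varepsilon)A\ge4R$ if $a\ge A$. ∎

## F Proof of Theorem 2(iii)

Put $\nu=(R-1)/2-\kappa$, $G(x)=x+(\kappa+\frac12)x^2$ and $Q(x)=\kappa-x+\nu x^2$. Conditions (2) and (3) become
$$G(l_j)\le G(l_{j-1})+Q(l_{j-1}),\qquad\nu l_K\ge1+2\kappa .$$
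In particular, $\nu>0$, and $l_K$ exceeds the minimizer $v=1/(2\nu)$ of $Q$.

Both $G$ and $G+Q=\kappa+Rx^2/2$ increase on $[0,\infty)$. If $Q(v)\le0$, induction would give $l_j\le v$ for all $j$. Hence $Q(v)>0$, that is, $4\kappa\nu>1$. It follows that $\kappa+\nu>1$ and $R>3$.

Now suppose $\nu>0$ and $4\kappa\nu>1$. The recursion $G(l_j)=G(l_{j-1})+Q(l_{j-1})$, started at zero, dominates every solution of (2). It reaches $(1+2\kappa)/\nu$ after a finite number $m(\kappa,\nu)$ of steps. The pair $(R,\kappa)$ admits a $K$-feasible $l$ exactly when $m(\kappa,\nu)\le K$.

We estimate $m$ by the usual computation for passage near a tangency [18]. As $R\downarrow3$, we have $\kappa,\nu\to1/2$, $v\to1$ and $Q(v)\to0$, uniformly over these pairs. Fix a small $\delta>0$, and take $R$ sufficiently close to 3.

A step starting outside $[v-\delta,v+\delta]$ increases $G$ by at least $\nu\delta^2$. There are therefore $O(\delta^{-2})$ such steps.

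A step starting at a point $l$ inside this interval has length at most $Q(l)=O(\delta^2)$, since $G'\ge1$. Along this step, $G'=3+O(\delta)$ and $|Q'|=O(\delta)$, so $Q=Q(l)(1+O(\delta))$. The integral of $1/Q$ over the step is thus $1/3+O(\delta)$.

By monotonicity of the recursion, the first iterate at or above $v-\delta$ is at most $v-\delta+O(\delta^2)$. The steps of the second kind therefore cover $[v-\delta/2,v+\delta/2]$. Finally,
$$\int_{\mathbb R}\frac{dx}{Q(x)}=\frac{2\pi}{\sqrt{4\kappa\nu-1}},$$
and the part outside this smaller interval is $O(1/\delta)$. Letting $R\downarrow3$ and then $\delta\downarrow0$ gives, uniformly,
$$m(\kappa,\nu)=\frac{6\pi+o(1)}{\sqrt{4\kappa\nu-1}} .$$
For given $R$, the maximum of $4\kappa\nu-1$ is $(R-3)+(R-3)^2/4$. So the least number of rounds that achieves ratio $R$ is $(6\pi+o(1))/\sqrt{R-3}$. Inverting this relation proves the claim. ∎

## G Proof of Theorem 3

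**Part (i).** *Competitiveness.* We have $B(0)=0$. By Lemma 3, a safe packet does not decrease $B$. If it starts with $B\ge0$, then $\int_0^T\Delta\le R\int_0^T(1+Z)$ at every integer time $T$ during the packet.

Call one stay in learning mode, together with its initial idling, a *spell*. The idling and the first block last at most $3L$ slots, allowing for a change of era, and the age stays at most $4L$. They therefore reduce $B$ by less than $25L^2\le L^4$. Every later block starts with age at most $L$ and $B\ge25L^2$, and also reduces $B$ by less than $25L^2$. So $B\ge0$ throughout every spell. Lemma 1 now gives $R$-competitiveness for each seed.

*Stationary channels.* Let $\beta=\bar\Delta(\sigma')$. It suffices to consider horizons $T$ that are block boundaries. Let $T_j\le T<T_{j+1}$ and $L=2^j$. Then $L\to\infty$ as $T\to\infty$, while $L|\Sigma_L|\le T^{1/10}$ and $T_{j-1}\le T^{1/4}$. Sums below run over the blocks played before $T$.

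*Step 1: total loss.* Restart $\sigma'$ in each block, replacing any packet that would overrun the block by idling. This is a mixture of block rules, and the replacement does not change the age inside the block. Since $\tilde\Delta$ crosses every level in $[1,X)$ at unit speed, $X^3\le1+3\int\tilde\Delta^2$. Stationarity and the moment assumption give $\mathbb EX^2=O(L^{2/3})$. The expected loss of this mixture is thus at most $\beta+o(1)$ per slot in eras $j-1$ and $j$.

We use the following bound [17, Theorem 3.1]. With $q$ arms and losses in $[0,1]$, Exp3 with step size $\sqrt{\ln q/(iq)}$ in round $i$ has expected loss over $m$ rounds at most that of any fixed arm plus $2\sqrt{mq\ln q}$. The losses may depend on earlier draws.

The bound applies conditionally on $p$ and all $N_s$, because whether a block is played is decided before its draw. Setting the losses of unplayed blocks to zero only lowers the comparator's loss. The regret is $O(L^3|\Sigma_L|\sqrt T)=o(T)$, and the earlier eras contribute $O(L^3T^{1/4})=o(T)$. Hence
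$$\mathbb E\sum\ell\le(\beta+o(1))T,\qquad\mathbb E\sum X^2=o(T).\tag{13}$$
The second estimate follows from the first because of the factor $L^{1/4}$ in the loss.

*Step 2: number of spells.* Let $S$ be one plus the number of spells begun before $T$. At most $T^{1/4}$ spells begin before $T_{j-1}$. A later spell that ends for lack of a delivery has $X>L/2$ in its last block. A later spell that ends for lack of budget loses at least $(L/2)^4-25L^2$, and so lasts $\Omega(L^3)$ slots. Together with (13), this gives
$$\mathbb E[L^2S]=o(T).\tag{14}$$

*Step 3: area during spells.* A block starting at age $a$ has area at most $\int\tilde\Delta+aX$. Except in the first block of a spell, $a$ is at most the value of $X$ in the preceding block. The first block and the idling cost $O(L^2)$. The total area during spells is therefore at most $\sum\ell+\sum X^2+O(L^2S)$. Its expectation is at most $(\beta+o(1))T$.

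*Step 4: area in safe mode.* Every maximal run of safe packets starts at age at most $4L$. Let $\tau<T$ be the last time at which a safe packet starts with age at most the current block length. Time zero is one such time. The algorithm gives $B(\tau)<L^4$, so
$$R\int_0^\tau(1+Z)\le\int_0^T\Delta+2L^4 .$$
By Lemma 3, the safe area before $\tau$ is at most
$$\frac{R_1}R\int_0^T\Delta+O(L^4+L^2S).$$

Every safe packet after $\tau$ starts at an age above the current block length. By (9) and (7), its area plus the change in $\kappa a^2$ is at most zero on success, and at most $R_1d^2$ on failure. A packet unfinished at $T$ has area at most $\kappa a^2$, by (9).

The packet at $\tau$ contributes $O(L^2)$, and packets starting before $T_{j-1}$ contribute $O(\sqrt T)$. For large $T$, all the others have $d\ge L/6$. A failure among them satisfies $d^2\le(18/L)\int Z^2$, with the integral taken over that packet. So the safe area after $\tau$ is
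$$O\Big(L^2S+\sqrt T+\frac1L\int_0^TZ^2\Big).$$
Lemma 1 gives $\mathbb E\int_0^TZ^2\le\mathbb E\int_0^T\Delta_{\sigma'}^2=O(T)$. With (14), this area has expectation $o(T)$.

Adding Steps 3 and 4 yields
$$J_{\sigma_R}(T)\le(\beta+o(1))T+\frac{R_1}R\,J_{\sigma_R}(T),$$
which proves (i).

**Part (ii).** By Theorem 1, $R\ge R_1>2$. Fix the seed, and define
$$W(t)=\int_0^t\big(\Delta-2Z-\tfrac32D\big)+D\,\Delta(t).$$
A successful packet sent at age $a$ has $d\ge D$ and changes $W$ by $(a+d/2)(d-D)\ge0$. The first $x$ slots of a failed packet have $x<D$ and change $W$ by $x(a-x/2-D/2)$. This is nonnegative when $a\ge D$. For such $a$, idle slots and the initial parts of a successful packet also do not decrease $W$. Ages below $D$ occur only before time $D$. Hence $W(T)\ge-O(D^2)$ for all $T$.

Lemma 2 gives a second channel with the same feedback, on which the blind policy has the same age. Competitiveness on that channel gives $J_\sigma(T)\le R\int_0^T(Z+4)$. Combining the two bounds,
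$$\Big(1-\frac2R\Big)J_\sigma(T)+D\,\Delta(T)\ge\Big(\frac{3D}2-8\Big)T-O(D^2).$$
Since $\Delta(T)^2\le2J_\sigma(T)+1$, the stated bound holds for $\liminf_T J_\sigma(T)/T$. Averaging over the seed with Fatou's lemma completes the proof. ∎
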